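# Size-Independent Closed-Loop Stability of Distributed Online Learning for Graph Neural Networks on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are attractive controllers because one set of filter taps serves a network of any size. When the taps are retrained online, the learner becomes part of the feedback loop, and this scalability can be lost. We show that consensus gradient descent can amplify a perturbation exponentially in the number of nodes. We then develop two distributed learning procedures whose closed-loop gain is independent of that number. Both assume additive control inputs and receptive fields of bounded size. Neither needs connectivity, persistent excitation or slow graph changes. The first needs no model of the plant. Suppose that $n$ candidate GNNs differ by a bounded local gain, and that one of them makes the closed loop a local contraction. The procedure then achieves exponential stability with gain polynomial in $n$, using $O(\log n)$ exchanges per step. The second retrains only the linear part of a wide and deep GNN against a known, local, exponentially stable reference model, using one exchange per step. Its gain is $e^{O(M^2)}$ if some slowly drifting filter in a convex set of diameter $M$ reproduces the reference, up to disturbances and a small-gain error. For deterministic learners, both gains are optimal up to a constant factor in the exponent. Without a model, such learners must also communicate after acting, and contraction cannot be weakened to exponential stability.

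## 1. Introduction

Graph neural networks (GNNs) process network data through repeated exchanges between neighbors, with the same parameters at every node. They are therefore natural controllers for robot swarms and other large systems, and sufficient conditions are known for a fixed GNN to stabilize such a system [2]. The graphs and dynamics met at execution time may, however, differ from those seen in training.

Gao, Gama and Ribeiro [1] address this mismatch with the wide and deep GNN (WD-GNN), the sum of a linear graph filter and a nonlinear GNN. They freeze the latter and retrain the former by consensus gradient descent. Their tracking bound assumes Lipschitz, strongly convex losses and recurrent connectivity, and its constant is exponential in the number of nodes $N$. Later works train all layers distributively [3], [4].

In the swarm experiment of [1], the learner also generates its own data. An inaccurate filter enlarges the state, and the enlarged state reaches nodes that have not yet learned anything. Bounded gradients cannot be assumed in this situation, because boundedness of the state is what has to be proved. This leads to our question. *If some WD-GNN stabilizes the network with a margin independent of $N$, can the nodes do so by learning online, without knowing which one it is?* This asks for string stability [5] of the whole learning transient.

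For centralized learners, stability during learning is classical. It is obtained by normalized gradient steps [6], [7], by supervisory switching and falsification [8]–[10], by mixing controllers [11], or by minimax design [12]. Transients exponential in the dimension are unavoidable in general [13].

On networks, the work in [14] proves asymptotic convergence for robots that share unknown parameters. The works in [15], [16] preserve closed-loop stability while neural controllers are updated. The closest results are [17] and [18]. The first stabilizes unknown linear time-invariant networks on a fixed topology, given a bound on the disturbances. It allows node-dependent parameters and unknown input matrices, which we do not. The second bounds the $\ell_2$ gain of adaptive control for open-loop stable nodes that interact only through their inputs. We are not aware of an earlier size-independent gain for learning on unstable, nonlinear networks with arbitrarily changing graphs.

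This paper answers the question for additive inputs and receptive fields of bounded size. The contributions are the following.

**(C1)** *Online learning procedures (Section 3).* We propose a model-free procedure that mixes candidate WD-GNNs according to a local audit of their energy. We also propose a gradient procedure for the wide part, in which nodes gain influence by correcting errors.

**(C2)** *Stability without a model (Section 4.1).* If $n$ candidates differ by a bounded local gain and one makes the loop a local contraction, the first procedure has gain $n^{O(1)}$ for every $N$. For bounded classes with $P$ parameters, deep part included, this gives gain $e^{O(P)}$ at a computational cost $e^{O(P)}$ per node and step.

**(C3)** *Stability with a reference model (Section 4.2).* Given a stable local reference, the second procedure bounds the state by the misfit of the best slowly drifting wide part. The constant is independent of $N$, and messages carry one more number than in [1].

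**(C4)** *Lower bounds (Section 5).* Parameter consensus can have gain $e^{\Omega(N)}$. For deterministic learners, the exponents in (C2) and (C3) have the right order, and the model-free result fails without either the contraction or communication after acting.

Section 6 concludes the paper, and the proofs are in the appendices.

## 2. Wide and Deep Graph Neural Networks in Closed Loop

Let $\mathcal G_t$, $t=0,1,\dots$, be undirected graphs on $N$ nodes, with shift operators $S_t$ that respect their sparsity. The state is a graph signal $X_t\in\mathbb R^{N\times F}$ with rows $x_{i,t}$. Norms of signals are Euclidean. The WD-GNN with parameters $\theta=(\mathcal A,\mathcal B)$ is

$$\Psi(X;S,\theta)=\sum_{k=0}^K S^kXA_k+\Phi(X;S,\mathcal B). \tag{1}$$

The sum is the wide part and the GNN $\Phi$ is the deep part. We absorb the combination weights and the readout of [1] into these two terms. We omit the bias, since the desired state is the origin.

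### 2.1 Locality and dynamics

The *receptive field* $\mathcal N_{i,t}$ consists of the nodes within a fixed number of hops of $i$ in $\mathcal G_t$, including $i$. A map is *local* at time $t$ if its $i$th output depends only on the rows in $\mathcal N_{i,t}$. We take enough hops for (1) to be local. In one *exchange*, every node communicates with its receptive field.

**Assumption 1.** There is $\Delta\ge1$ such that $|\mathcal N_{i,t}|\le\Delta$ for all $i,t$. The aggregation matrices $W_t$ have column sums at most one. They satisfy $[W_t]_{ij}\ge1/\Delta$ for $j\in\mathcal N_{i,t}$ and $[W_t]_{ij}=0$ otherwise.

One can always take the nonzero weights equal to $1/\Delta$. The network evolves as

$$X_{t+1}=\mathsf P_t(X_t)+U_t+D_t, \tag{2}$$

where $\mathsf P_t$ is an unknown plant, $U_t$ is the input, and $D_t$ is an arbitrary disturbance. The rows of $U_t$ and $D_t$ are $u_{i,t}$ and $d_{i,t}$.

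The graphs and plants may depend on the trajectory, as they do when robots move. All our estimates are pathwise, and the assumptions refer to the sequence of maps that is realized.

### 2.2 Closed-loop gain

**Definition 1.** The closed loop has *gain $C$ at rate $\lambda\in(0,1)$* if, for all $T$, $X_0$ and disturbances,

$$\sum_{t=0}^T\lambda^{-t}\|X_t\|^2\le C\Big(\|X_0\|^2+\sum_{t=0}^{T-1}\lambda^{-t-1}\|D_t\|^2\Big). \tag{3}$$

Keeping only the last term on the left gives exponential input-to-state stability. If $C$ and $\lambda$ do not depend on $N$, then bounded initial and disturbance energy per node gives bounded state energy per node, uniformly in time and network size.

## 3. Online Learning

Let $a$ stack the taps of the wide part. Its output at node $i$ is $Z_{i,t}a$, where the regressor $Z_{i,t}$ is built from the rows $[S_t^kX_t]_i$. Any other fixed polynomial basis may be used. The procedure of [1] is

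$$a_{i,t+1}=\sum_j[W_t]_{ij}a_{j,t}-\gamma_t\nabla J_{i,t}(a_{i,t}), \tag{4}$$

with local losses $J_{i,t}$. It gives comparable weight to a node that has just corrected a large error and to one that has seen nothing. A perturbation can therefore travel faster than the correction it triggers (Theorem 3). In both procedures below, the influence of a node grows with the signals that it has seen.

**Model-free retraining.** Let $\Theta$ be a set of $n$ candidate parameters. Since inputs are additive, a node that observes its new state can compute the state $y_i$ that any candidate would have produced. A large $y_i$ does not show that the candidate is bad, because a stable loop can concentrate energy on one node. A small $y_i$ does not show that it is good, because an unstable loop can spread energy over many.

We test instead whether the new energies $\|y_i\|^2$ can be paid for by the old energies $\|x_j\|^2$ of nearby nodes, with no energy spent twice. The test is a one-sided version of proportional allocation [19]. It has parameters $\rho$, $\gamma$ and $R$.

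> **Audit.** Every node starts at level $\ell_i=0$. Given the levels, define the shares and allowances
> $$V_{ij}=\frac{(1+\gamma)^{\ell_i}}{\sum_{i'\in\mathcal N_{j,t}}(1+\gamma)^{\ell_{i'}}},\qquad \mathrm{al}_i=(1+\gamma)^4\rho^2\sum_{j\in\mathcal N_{i,t}}V_{ij}\|x_{j,t}\|^2.$$
> In each of $R$ rounds, all nodes with $\mathrm{al}_i<\|y_i\|^2$ raise their level by one. Node $i$ *rejects* if it ends at level $R$, and *accepts* otherwise.

A round takes two exchanges. The nodes accumulate rejections as evidence against each candidate.

> **Algorithm 1 (model-free retraining).** Set $e^\theta_{i,0}=\kappa\|x_{i,0}\|^2$. At time $t$, node $i$ does the following for all $\theta\in\Theta$ in parallel.
>
> 1. Compute $\bar e^\theta_{i,t}=\frac\lambda2\sum_j[W_t]_{ij}e^\theta_{j,t}$. Form the probability vector $\pi^\theta_{i,t}\propto(\bar e^\theta_{i,t})^{-\eta}$, taken uniform if the evidence vanishes.
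> 2. Apply $u_{i,t}=\sum_\theta\pi^\theta_{i,t}[\Psi(X_t;S_t,\theta)]_i$ and observe $x_{i,t+1}$.
> 3. Audit $y^\theta_{i,t}=x_{i,t+1}-u_{i,t}+[\Psi(X_t;S_t,\theta)]_i$ over $\mathcal G_t$. Put $\xi^\theta_{i,t}=\|y^\theta_{i,t}\|$ on rejection and $\xi^\theta_{i,t}=0$ on acceptance.
> 4. Set $e^\theta_{i,t+1}=\bar e^\theta_{i,t}+(\xi^\theta_{i,t})^2+\kappa\|x_{i,t+1}\|^2$.

**Retraining the wide part.** Suppose now that the nodes know local *reference maps* $\mathsf G_t$ that describe the desired closed loop, for instance the one obtained offline. Freeze the deep part at $\mathcal B^\dagger$ and define the residual

$$r_{i,t}(a)=\big[\mathsf P_t(X_t)+\Phi(X_t;S_t,\mathcal B^\dagger)+D_t-\mathsf G_t(X_t)\big]_i+Z_{i,t}a.$$

After applying taps $a_{i,t}$, node $i$ measures $r_{i,t}:=r_{i,t}(a_{i,t})=x_{i,t+1}-[\mathsf G_t(X_t)]_i$.

Let $s_{i,t}=s_{i,t}(X_t)$ be a known local function that bounds the operator norm of $Z_{i,t}$. For (1) we can take $s_{i,t}(X)^2=\sum_k\|[S_t^kX]_i\|^2$, which is at least $\|x_i\|^2$. The taps are kept in a closed convex set $\mathcal K$ of Euclidean diameter at most $M>0$ that contains the offline taps $a^\dagger$.

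> **Algorithm 2 (retraining the wide part).** Set $a^+_{i,-1}=a^\dagger$ and $w^+_{i,-1}=\|x_{i,0}\|^2$. At time $t$, node $i$ does the following.
>
> 1. Compute
> $$w_{i,t}=\frac\lambda4\sum_j[W_t]_{ij}w^+_{j,t-1},\qquad a_{i,t}=\frac{\sum_j[W_t]_{ij}w^+_{j,t-1}a^+_{j,t-1}}{\sum_j[W_t]_{ij}w^+_{j,t-1}},$$
> keeping its own taps if $w_{i,t}=0$.
> 2. Apply the WD-GNN with taps $a_{i,t}$ and measure $r_{i,t}$.
> 3. With the indices $i,t$ omitted, put $\mu=\sqrt{s^2+\kappa w}$ and $q=\min\{M,(\|r\|-\nu s)_+/\mu\}$. Update
> $$a^+=\mathrm{Proj}_{\mathcal K}\Big(a-\frac{q\,Z^{\mathsf T}r}{\mu\|r\|}\Big),\qquad w^+=w\,e^{cq^2}+\|r\|^2.$$
> Here $q=0$ if $\mu=0$, and $a^+=a$ if $q=0$.

Step 3 is a normalized gradient step on $\|r\|^2$ with a dead zone, in the spirit of [6], [7]. Step 1 has the form of push-sum [20]. The new ingredient is the factor $e^{cq^2}$, which increases the weight of a node that has just made a correction.

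## 4. Stability Analysis

We establish that both procedures have a gain independent of $N$.

### 4.1 Stability of model-free retraining

Write $\sigma_{i,t}(X)^2=\sum_{j\in\mathcal N_{i,t}}\|x_j\|^2$. We need two assumptions.

**Assumption 2.** For all $\theta,\theta'\in\Theta$ and all $X,i,t$,
$$\|[\Psi(X;S_t,\theta)-\Psi(X;S_t,\theta')]_i\|\le M\sigma_{i,t}(X).$$

**Assumption 3.** There are $\rho\in(0,1)$ and an unknown $\theta^*\in\Theta$ such that every map $\mathsf F_t=\mathsf P_t+\Psi(\cdot;S_t,\theta^*)$ is local and satisfies $\|\mathsf F_t(X)\|\le\rho\|X\|$ for all $X$.

We call such a map a *local contraction*. The inequality concerns only the total energy, so individual nodes may see growth. The plant itself and the loops closed by all other candidates may be unstable.

**Theorem 1.** *Let Assumptions 1–3 hold with $|\Theta|=n$. There are constants $C_0,c_0$ depending only on $(\rho,\Delta,M)$, and parameters of Algorithm 1 depending only on $(\rho,\Delta,M,n)$, such that $R\le c_0\log(2n)$ and the closed loop has gain*
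$$C_0\,n^{c_0}\quad\text{at rate}\quad\lambda=\rho^{1/8}.$$

*Proof.* See Appendix A. ∎

The theorem holds on disconnected graphs and on expanders, and the nodes need not ever agree on a candidate. It uses no convexity in $\theta$, so it extends to continuous classes that include the deep part.

**Corollary 1.** *Let $\Theta\subset\mathbb R^P$ have diameter at most one in some norm $|\cdot|$. Suppose that Assumptions 1 and 3 hold, and that Assumption 2 holds with $M|\theta-\theta'|$ in place of $M$. Then Algorithm 1 on a finite net of $\Theta$ has gain $e^{O(P)}$ at rate $((1+\rho)/2)^{1/8}$, with $O(P)$ exchanges per step. The implied constants depend only on $(\rho,\Delta,M)$.*

*Proof.* Take a net of precision $(1-\rho)/(2M\sqrt\Delta)$. By volume comparison, it needs at most $(1+4M\sqrt\Delta/(1-\rho))^P$ points. Since $\sum_i\sigma_{i,t}(X)^2\le\Delta\|X\|^2$, the net point nearest to $\theta^*$ satisfies Assumption 3 with $(1+\rho)/2$. Apply Theorem 1. ∎

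The Lipschitz hypothesis holds for (1), with $M$ independent of $N$, when $\|S_t\|\le1$, the taps are bounded, and the nonlinearity is Lipschitz and vanishes at zero. To see this, bound the output difference layer by layer, for the signal $X$ restricted to $\mathcal N_{i,t}$.

Computation and message length in Algorithm 1 are linear in $n$. Corollary 1 is thus a feasibility result. The next procedure is computationally efficient.

### 4.2 Stability of retraining the wide part

With a reference model, contraction can be replaced by exponential input–output stability.

**Assumption 4.** There are $\Gamma>0$ and $\lambda\in(0,1)$ such that every trajectory $X'_{t+1}=\mathsf G_t(X'_t)+U'_t$ with $X'_0=U'_{-1}$ satisfies, for all $T$,
$$\sum_{t=0}^T\lambda^{-2t}\sum_is_{i,t}(X'_t)^2\le\Gamma^2\sum_{t=-1}^{T-1}\lambda^{-2t}\|U'_t\|^2.$$

For example, let $\|S_t\|\le1$, take $s_{i,t}$ as in Section 3, and let the reference be linear with $\|\mathsf G_{t+k-1}\cdots\mathsf G_t\|\le b\rho^k$ for all $k\ge0$. Young's convolution inequality gives $\Gamma=b\sqrt{K+1}/(\lambda-\rho)$ for any $\lambda\in(\rho,1)$.

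Choose a dead zone $\nu\ge0$ with $\delta:=1-\nu\Gamma>0$, and set

$$\tau=1+\frac{\log(8\Delta)}{\log(1/\lambda)},\qquad c=\frac{4\tau\Gamma^2}{\delta^2},\qquad H=e^{3cM^2},\qquad\kappa=\frac{\delta^2}{64HM^2}. \tag{5}$$

Call $u=(i,t)$ an *event*, and write $t_u=t$. For $t\ge0$, its *parents* are the events $(j,t-1)$ with $j\in\mathcal N_{i,t}$. Write $v\prec u$ if $v$ is a strict ancestor of $u$. Let $\mathrm{past}(I)$ be the set of events $v$ with $v\prec u$ for some $u\in I$.

**Theorem 2.** *Let Assumptions 1 and 4 hold, and run Algorithm 2 with (5). Let $a^*_t\in\mathcal K$ be any sequence with $\|a^*_{t+1}-a^*_t\|\le1/(6cM)$. Define its misfit by*
$$\varepsilon_{i,t}=\big(\|r_{i,t}(a^*_t)\|-\nu s_{i,t}\big)_+,\qquad\varepsilon_{i,-1}=\|x_{i,0}\|.$$
*Then every finite set $I$ of events with nonnegative times satisfies*

$$\sum_{u\in I}\lambda^{-t_u}s_u^2\le C\sum_{v\in\mathrm{past}(I)}\lambda^{-t_v}\varepsilon_v^2,\qquad C=\frac{2^{12}\Gamma^2}{\delta^4}\exp\Big(\frac{28\,\tau\Gamma^2M^2}{\delta^2}\Big). \tag{6}$$

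*In particular, if $s_{i,t}\ge\|x_{i,t}\|$ and $\|r_{i,t}(a^*_t)\|\le\nu s_{i,t}+\|d_{i,t}\|$, the closed loop has gain $C$ at rate $\lambda$.*

*Proof.* See Appendix B. ∎

The plant and the deep part enter (6) only through the error that the wide part cannot repair. The constant depends on the taps only through $M$, and it is polynomial in $\Delta$ when the other quantities are fixed. The admissible drift, which plays the role of $C_B$ in [1], is only polynomially small in $\Gamma$ and $M$. Taking $I$ to be a single event bounds each node by the misfit in its own past.

## 5. Lower Bounds

We first show that (4) cannot be repaired by tuning step sizes or adding consensus rounds.

On graphs that are matchings, call a learner *$\epsilon$-averaging* if it starts from zero taps and changes them only in the following two ways:

- At any moment, linked nodes may average their taps using a row-stochastic $2\times2$ matrix with entries at least $\epsilon$.
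- After acting, a node with a nonzero regressor may move its taps anywhere in $\mathcal K$.

**Theorem 3.** *Let $b>0$, and let $S_t$ be the adjacency matrix of the matching $\{(i,i+1):i\equiv t+1 \bmod 2\}$ of the path on $N$ nodes. Consider scalar states with $X_{t+1}=bS_tX_t+U_t$ and $X_0=(1,0,\dots,0)^{\mathsf T}$. Let $K=1$ and $\Phi=0$, and let $\mathcal K$ be the disk of radius $b$ about zero. Every $\epsilon$-averaging learner has*
$$\|X_{N-1}\|\ge(\epsilon b)^{N-1}.$$
*Recursion (4), started at zero, with any step sizes and any differentiable losses of the outputs $Z_{i,t}a$, has $\|X_{N-1}\|\ge b^{N-1}$.*

*Proof.* See Appendix C. ∎

The taps $(0,-b)$ bring this network to rest in one step. With $\mathsf G_t=0$, Theorem 2 therefore gives a gain that depends only on $b$. The graphs satisfy the connectivity assumptions of [1]. The losses are not uniformly strongly convex, so there is no conflict with the tracking bound proved there.

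Next, the size of our constants is unavoidable even at a single node. The example is in the spirit of [13].

**Theorem 4.** *For every $m\ge1$ there is a family of noise-free plants with $N=1$ such that every deterministic causal controller has $\|X_m\|^2\ge4^m\|X_0\|^2$ on one of them. The family satisfies the hypotheses of*

- *Theorem 1, with $n=2^m$, $M=4$, $\Delta=1$ and any $\rho$;*
- *Corollary 1, with $P=m$ and the same constants;*
- *Theorem 2, in a suitable polynomial basis, with $M=4\sqrt m$, $\Gamma=2$, $\lambda=1/2$, $\nu=0$ and zero misfit for $t\ge0$.*

*Proof.* See Appendix D. ∎

The three gains are thus at least $n^2$, $4^P$ and $4^{M^2/16}$, respectively. For fixed stability margins and $\Delta$, decentralization over an arbitrarily large network changes the worst-case exponent by at most a constant factor.

Finally, Theorem 1 asks for two things that Theorem 2 does not: a contraction, and exchanges over $\mathcal G_t$ after $X_{t+1}$ is observed. Neither can be dropped.

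**Theorem 5.** *Consider deterministic controllers that do not know the plant. Each node observes its own state and may send arbitrary messages over the current graph. In each of the following settings, with $n=2$, $\Delta=1025$ and $M=16$, there are arbitrarily large $N$ for which every controller has*
$$\sup_t\|X_t\|^2\ge(N/2)^{1/10}\|X_0\|^2>0$$
*on some noise-free instance.*

*(a) Assumptions 1–3 hold with $\rho=1/2$. Any number of exchanges over $\mathcal G_t$ is allowed, but only before $U_t$ is applied.*

*(b) Exchanges are unrestricted, and Assumptions 1 and 2 hold. Instead of Assumption 3, the maps $\mathsf F_t$ are local and linear, with $\|\mathsf F_t\|\le16$ and $\|\mathsf F_{2t+1}\mathsf F_{2t}\|\le1/2$.*

*Proof.* See Appendix E. ∎

In (b), the correct candidate gives exponential stability with absolute constants. The mere existence of a stabilizing GNN is therefore not enough for size-independent learning on time-varying graphs.

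## 6. Conclusions

This paper studied distributed online learning of a WD-GNN inside the loop that it controls. Averaging parameters can produce transients exponential in the network size. Weighting information by the energy behind it removes the dependence on size, on all graph sequences with bounded receptive fields. We proved this without a model when some candidate makes the loop a local contraction, and with a gradient method when a stable local reference is known and the wide part can reproduce it.

The constants are large, and we have not tried to optimize them. The results do not give size-independent bounds for leaderless flocking on graphs whose nominal convergence rate deteriorates with $N$. Unknown input matrices and a polynomial-time version of Corollary 1 for the wide part remain open.

## Appendix A. Proof of Theorem 1

Set $\lambda=\rho^{1/8}$, $\gamma=\rho^{-1/5}-1$ and

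$$\alpha=\min\Big\{1,\frac{\log(1/\rho)}{2\log(2\Delta^2/\lambda)}\Big\},\quad J=\Big\lceil\frac{4(M+2)\sqrt{\Delta/\rho}}{\lambda-\lambda^2}\Big\rceil,\quad\eta=\frac\alpha J,\quad p=2+2\alpha,$$

$$C_1=\frac{(M+2)^2J^{J+2}\Delta}{\lambda(1-\sqrt\lambda)^4},\qquad C_2=1+\Big(1+\frac1\gamma\Big)^2,\qquad\kappa=\frac{(4C_1n^J)^{-1/\alpha}}6.$$

Note that $2<p\le4$ and $(2\Delta^2/\lambda)^\alpha\le\rho^{-1/2}$. Let $g$ and $m$ be the least positive integers with $(1+\gamma)^g\ge\Delta/\gamma$ and $(1+\gamma)^m\ge2/(\lambda\kappa)$. Take $R=1+gm$, which is $O(\log 2n)$.

**The potential.** At each node and time, the $n$ evidence values are all positive or all zero. Indeed, averaging preserves this property. If $\bar e^\theta_{i,t}=0$, then $\sigma_{i,t}(X_t)=0$, so every $y^\theta_{i,t}$ equals $x_{i,t+1}$ by Assumption 2, and step 4 preserves it too.

Where the evidence is positive, put $\omega^\theta_{i,t}=(e^\theta_{i,t})^{-\eta}$ and $\Omega_{i,t}=\frac1n\sum_\theta\omega^\theta_{i,t}$. Define $\bar\omega$ and $\bar\Omega$ likewise from $\bar e$. Let

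$$B_t=\sum_i\|x_{i,t}\|^p\,\Omega_{i,t}^J.$$

Here and below, a term whose signal factor vanishes is read as zero. Fix $t$, omit it from the notation, and mark time $t+1$ by $+$. Step 1 gives $\bar\omega^\theta_i\le(2\Delta/\lambda)^\eta\omega^\theta_j$ for $j\in\mathcal N_i$ with $x_j\ne0$. Since $\pi_i^\theta=\bar\omega_i^\theta/(n\bar\Omega_i)$, such $j$ satisfy

$$\pi^\theta_i\bar\Omega_i^J\le(2\Delta/\lambda)^\alpha\,\tfrac1n\omega^\theta_j\Omega_j^{J-1},\qquad\bar\Omega_i^J\le(2\Delta/\lambda)^\alpha\Omega_j^J. \tag{7}$$

**One node.** Let $z^\theta_i=\|y^\theta_i\|-\xi^\theta_i$ be the accepted part. Let $\bar z_i$ and $\bar\xi_i$ be the averages of $z_i^\theta$ and $\xi_i^\theta$ under $\pi_i$. We claim that

$$\|x_i^+\|(\Omega_i^+)^{J/p}\le\bar z_i\bar\Omega_i^{J/p}+\frac{4(M+2)}J\sigma_i\bar\Omega_i^{J/p}+h_i^{1/p}, \tag{8}$$

where $h_i=(M+2)^2\big(J^{J+2}\sigma_i^2+\kappa^{-\alpha}\|d_i\|^2\big)$.

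We have $x_i^+=\sum_\theta\pi_i^\theta y_i^\theta$ and $y_i^{\theta^*}=[\mathsf F(X)]_i+d_i$. Assumption 3, applied to $X$ restricted to $\mathcal N_i$, gives $\|[\mathsf F(X)]_i\|\le\sigma_i$. Hence $\|y_i^\theta\|\le(M+1)\sigma_i+\|d_i\|$ for all $\theta$.

If $\sigma_i\le\|d_i\|$, step 4 gives $\|x_i^+\|^p(\Omega_i^+)^J\le\kappa^{-\alpha}\|x_i^+\|^2\le h_i$, and (8) follows.

Otherwise, every $\xi_i^\theta$ is at most $\mu:=(M+2)\sigma_i>0$. Since $\|x_i^+\|\le\bar z_i+\bar\xi_i$ and $\Omega_i^+\le\bar\Omega_i$, it suffices to bound $\bar\xi_i(\Omega_i^+)^{J/p}$. Let $\phi$ be the $\pi_i$-weight of the candidates with $\xi_i^\theta>\mu/J$, and put $\chi=(\mu/J)^{-2\eta}$. Then

$$\bar\xi_i\le\mu\min\{1,\phi+1/J\},\qquad\Omega_i^+\le(1-\phi)\bar\Omega_i+\chi.$$

If $\chi\le\bar\Omega_i/J$, these inequalities give

$$\bar\xi_i(\Omega_i^+)^{J/p}\le\frac\mu J(J\phi+1)e^{(1-J\phi)/p}\,\bar\Omega_i^{J/p}\le\frac{4\mu}J\bar\Omega_i^{J/p},$$

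because $(y+1)e^{(1-y)/p}$ has maximum $pe^{(2-p)/p}\le4$. If $\chi>\bar\Omega_i/J$, then $\bar\xi_i^p(\Omega_i^+)^J\le\mu^p(J\chi)^J\le J^{J+2}\mu^2\le h_i$. This proves (8).

**Summing over nodes.** Let $V^\theta$ be the final shares in the audit of $\theta$. Its columns sum to one, and its rows sum to at most $\Delta$. Lemma 1(a) and Jensen's inequality give

$$(z_i^\theta)^p\le\rho^{1+\alpha}\Delta^\alpha\sum_{j\in\mathcal N_i}V_{ij}^\theta\|x_j\|^p.$$

We use $\bar z_i^p\le\sum_\theta\pi_i^\theta(z_i^\theta)^p$ and (7), and sum first over $i$ and then over $\theta$. This yields

$$\sum_i\bar z_i^p\bar\Omega_i^J\le\rho^{1+\alpha}(2\Delta^2/\lambda)^\alpha B_t\le\rho^{p/4}B_t=\lambda^{2p}B_t.$$

Similarly, $\sigma_i^p\le\Delta^\alpha\sum_{j\in\mathcal N_i}\|x_j\|^p$ and (7) give $\sum_i\sigma_i^p\bar\Omega_i^J\le(\Delta/\rho)B_t$. By Minkowski's inequality in (8) and the choice of $J$,

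$$B_{t+1}^{1/p}\le\lambda B_t^{1/p}+\Big((M+2)^2\big(J^{J+2}\Delta\|X_t\|^2+\kappa^{-\alpha}\|D_t\|^2\big)\Big)^{1/p}.$$

Let $\mathsf E$ be the left side of (3), and let $\mathsf D$ be the parenthesis on its right side. Multiply the last display by $\lambda^{-(t+1)/p}$ and apply Minkowski's inequality over time. Since $\lambda^{1-1/p}\le\sqrt\lambda$ and $B_0=\kappa^{-\alpha}\|X_0\|^2$, we obtain

$$\mathsf B:=\sum_{t=0}^T\lambda^{-t}B_t\le C_1(\mathsf E+\kappa^{-\alpha}\mathsf D). \tag{9}$$

**The evidence against $\theta^*$.** Lemma 1(b) and the choice of $m$ give

$$\sum_i(\xi_{i,t}^{\theta^*})^2\le\lambda\kappa\|X_t\|^2+C_2\|D_t\|^2.$$

Put $\mathsf W=\sum_{t\le T}\lambda^{-t}\sum_ie_{i,t}^{\theta^*}$. The columns of $W_t$ sum to at most one, so summing step 4 gives $\mathsf W\le\mathsf W/2+2\kappa\mathsf E+C_2\mathsf D$.

Moreover, $(e_{i,t}^{\theta^*})^{-\alpha}\le n^J\Omega_{i,t}^J$. Hölder's inequality and (9) therefore give

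$$\mathsf E^{1+\alpha}\le n^J\mathsf B\,\mathsf W^\alpha\le C_1n^J(\mathsf E+\kappa^{-\alpha}\mathsf D)(4\kappa\mathsf E+2C_2\mathsf D)^\alpha.$$

Suppose that $\kappa\mathsf E>C_2\mathsf D$. Then $\kappa^{-\alpha}\mathsf D\le\mathsf E$, and the last display implies $1\le2C_1n^J(6\kappa)^\alpha=1/2$, a contradiction. Hence

$$\mathsf E\le\frac{C_2}\kappa\,\mathsf D=6C_2(4C_1)^{1/\alpha}n^{J/\alpha}\,\mathsf D.\qquad∎$$

## Appendix B. Proof of Theorem 2

Put $\alpha=1/\tau$ and $p=2+2\alpha\le4$. At an initial event $(i,-1)$, set $r=x_{i,0}$ and $w=s=q=0$, and let $a^*_{-1}=a^*_0$. The identity $w^+=we^{cq^2}+\|r\|^2$ then holds at every event.

Since $w^+\ge w$, iterating step 1 gives, for each $k\ge1$,

$$w_u\ge\Big(\frac\lambda{4\Delta}\Big)^k\sum_{v\prec u,\ t_v=t_u-k}w_v^+.$$

By (5), $\lambda^\tau=\lambda/(8\Delta)$. Summing over $k$ yields

$$\sum_{v\prec u}\lambda^{\tau(t_u-t_v)}w_v^+\le w_u. \tag{10}$$

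If $w_u=0$, all ancestors of $u$ have zero residual, and Lemma 2 gives $s_u=0$. We read ratios $0/0$ as zero.

The following sums run over $\mathrm{past}(I)$, which contains the parents of each of its events:

$$\mathsf E=\sum\lambda^{-t_u}\|r_u\|^2,\qquad\mathsf D=\sum\lambda^{-t_u}\varepsilon_u^2,\qquad\mathsf W=\sum\lambda^{-t_u}w_u^+,$$

$$\mathsf A=\sum\lambda^{-t_u}\frac{s_u^p}{w_u^\alpha},\qquad\mathsf B=\sum\lambda^{-t_u}\frac{\|r_u\|^p}{(w_u^+)^\alpha}.$$

**Propagation through the reference.** Let $\vartheta_u=s_u^2/w_u$ on $\mathrm{past}(I)$ and $\vartheta_u=0$ elsewhere. Put $m_v=\max_{u\succ v}\lambda^{t_u-t_v}\vartheta_u^\alpha$. Lemma 2 with $\omega_u=\vartheta_u^\alpha$, followed by Hölder's inequality, gives

$$\mathsf A\le\Gamma^2\sum_v\lambda^{-t_v}\|r_v\|^2m_v\le\Gamma^2\,\mathsf B^{\frac1{1+\alpha}}\Big(\sum_v\lambda^{-t_v}w_v^+m_v^{1+\tau}\Big)^{\frac\alpha{1+\alpha}}.$$

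We have $m_v^{1+\tau}\le\sum_{u\succ v}\lambda^{\tau(t_u-t_v)}\vartheta_u^{1+\alpha}$, and $\lambda^{-t_v}\le\lambda^{-t_u}$ for $v\prec u$. By (10), the sum in parentheses is at most $\sum_u\lambda^{-t_u}w_u\vartheta_u^{1+\alpha}=\mathsf A$. Therefore

$$\mathsf A^{1/p}\le\Gamma\,\mathsf B^{1/p}. \tag{11}$$

**The effect of a correction.** At every event,

$$\|r\|\le(\nu+q)s+M\sqrt{\kappa w}+\min\{\varepsilon,\|r\|\}. \tag{12}$$

This is immediate at initial events. If $\mu>0$ and $q<M$, it follows from $\|r\|\le\nu s+q\mu$. If $q=M$ or $\mu=0$, it follows from $\|r\|\le\|r(a_t^*)\|+Ms$.

Since $c\alpha/p\ge\Gamma^2/\delta^2$ and $2y\le e^{y^2}$, we also have

$$(\nu+q)e^{-c\alpha q^2/p}\le\nu+\frac\delta{2\Gamma}=\frac{1-\delta/2}\Gamma.$$

Divide (12) by $(w^+)^{\alpha/p}$. In its three terms, use $w^+\ge we^{cq^2}$, $w^+\ge w$ and $w^+\ge\|r\|^2$, respectively. Minkowski's inequality gives

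$$\mathsf B^{1/p}\le\frac{1-\delta/2}\Gamma\mathsf A^{1/p}+M\sqrt\kappa\,\mathsf W^{1/p}+\mathsf D^{1/p}.$$

Substituting (11) and (5), we obtain

$$\frac\delta2\mathsf B^{1/p}\le\frac\delta{8\sqrt H}\mathsf W^{1/p}+\mathsf D^{1/p}. \tag{13}$$

**The total weight.** If $q>0$, then

$$\Big\langle\frac{Z^{\mathsf T}r}{\mu\|r\|},\,a-a_t^*\Big\rangle\ge\frac{\|r\|-\|r(a_t^*)\|}\mu\ge q-\frac\varepsilon\mu.$$

The gradient step has length at most $q$, and projection does not increase the distance to $a_t^*$. Hence, whenever $\mu>0$,

$$\|a^+-a_t^*\|^2-\|a-a_t^*\|^2\le-q^2+\frac{2q\varepsilon}\mu\le-\frac{q^2}2+\frac{2\varepsilon^2}{\mu^2}.$$

Let $f_t(a)=\exp(2c\|a-a_t^*\|^2)$. This function is convex and takes values in $[1,e^{2cM^2}]$ on $\mathcal K$. The last display gives

$$e^{cq^2}f_t(a^+)\le\min\big\{H,\ f_t(a)e^{4c\varepsilon^2/\mu^2}\big\}\le f_t(a)+\frac{4cH\varepsilon^2}{\mu^2}.$$

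The second inequality holds because $y\mapsto\min\{H,fe^y\}$ is $H$-Lipschitz.

Put $Q_{i,t}=w_{i,t}^+f_t(a_{i,t}^+)$. The drift bound gives $f_t\le e^{2/3}f_{t-1}\le2f_{t-1}$ on $\mathcal K$. Using $w\le\mu^2/\kappa$ and Jensen's inequality in step 1, we obtain

$$Q_{i,t}\le\frac\lambda2\sum_j[W_t]_{ij}Q_{j,t-1}+H\|r_{i,t}\|^2+\frac{4cH}\kappa\varepsilon_{i,t}^2.$$

When $w=0$, which includes initial events and the case $\mu=0$, we have directly $Q\le H\|r\|^2$. Sum over $\mathrm{past}(I)$ with weights $\lambda^{-t}$, and use the column sums of $W_t$ and $w^+\le Q$. This gives

$$\mathsf W\le2H\,\mathsf E+\frac{8cH}\kappa\mathsf D. \tag{14}$$

**Closing the loop.** If $\mathsf D^{1/p}>\delta\mathsf W^{1/p}/(8\sqrt H)$, then $\mathsf W\le2^{12}H^2\delta^{-4}\mathsf D$.

Otherwise, (13) gives $\mathsf B^{1/p}\le\mathsf W^{1/p}/(2\sqrt H)$. By Hölder's inequality, $\mathsf E\le\mathsf B^{2/p}\mathsf W^{1-2/p}\le\mathsf W/(4H)$. Then (14) gives $\mathsf W\le16cH\mathsf D/\kappa=2^{10}cM^2H^2\delta^{-2}\mathsf D$.

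In both cases $\mathsf E\le\mathsf W\le2^{12}\delta^{-4}e^{7cM^2}\mathsf D$. Lemma 2 with $\omega$ the indicator of $I$ bounds the left side of (6) by $\Gamma^2\mathsf E$, which proves (6). The last claim follows by taking $I$ to be all events with $0\le t\le T$. ∎

## Appendix C. Proof of Theorem 3

We show by induction that, at the start of time $t\le N-1$, all nodes $i\ge t+2$ have zero state and zero taps, and $|x_{t+1,t}|\ge(\epsilon b)^t$. This holds at $t=0$.

At time $t\le N-2$, the nodes $i\ge t+3$ are unmatched or matched among themselves. Their regressors vanish, so their states and taps remain zero.

Node $t+2$ is matched with node $t+1$. A product of stochastic matrices with entries at least $\epsilon$ again has entries at least $\epsilon$. The taps $(a_0,a_1)$ applied by node $t+2$ thus put weight at least $\epsilon$ on its own zero taps, so $|a_1|\le(1-\epsilon)b$. Its new state is $(b+a_1)x_{t+1,t}$, which completes the induction.

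Under (4), gradients vanish where regressors do, and averaging happens only after acting. The same induction applies with $a_1=0$. ∎

## Appendix D. Proof of Theorem 4

Let the scalar shift $S_t$ cycle through $m$ distinct values in $[0,1]$. Write filters of order $m-1$ in the Lagrange basis of these values, so that $Z_ta=a_{t\bmod m}x_t$. For $a^*\in\{-2,2\}^m$, consider the plant

$$x_{t+1}=-a^*_{t\bmod m}x_t+u_t.$$

The taps $a^*$ make the closed loop zero. The three sets of hypotheses hold with, respectively:

- $\Theta=\{-2,2\}^m$;
- $\Theta=[-2,2]^m$ and the norm $\|\cdot\|_\infty/4$;
- $\mathcal K=[-2,2]^m$, $\mathsf G_t=0$ and $s_t=|x_t|$.

For $t<m$, the state $x_t$ and the input $u_t$ depend only on the first $t$ coordinates of $a^*$. One choice of the next coordinate gives $|x_{t+1}|\ge2|x_t|$. Choosing the coordinates successively proves the claim. ∎

## Appendix E. Proof of Theorem 5

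Take the nodes of a rooted tree of depth $m$ in which every internal node has $1024$ children, so that $N\le2\cdot1024^m$. States are scalar. The root starts at one and all other nodes start at zero. The candidates are $aS_tX$ with $a=\pm1/4$. An instance specifies the correct value $a^*$ and *selects* at most one child of each node. All maps are zero after the times described below.

**Part (a).** At time $t<m$, link each node $v$ of depth $t$ to its children, and isolate all other nodes. Set $[S_tX]_c=x_v$ for these children $c$, with the other rows zero.

The plant maps $x_v$ to $c$ with coefficient $a^*$ if $c$ is selected and $-a^*$ otherwise. Its other rows are zero. Under $a^*$, each parent therefore passes $\pm x_v/2$ to at most one child and nothing to the others. Assumptions 1–3 hold.

Until a node is linked to its parent, its history is the same in all instances. It cannot communicate with its parent or siblings after observing its own coefficient. Consequently, the inputs applied by the children of $v$ depend only on the coefficients along the path from the root to $v$.

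We can thus prescribe signs $\zeta_c$ recursively. Assuming that the path to $v$ has the prescribed coefficients $\zeta/4$, choose $\zeta_c$ so that $|\zeta_cx_v/4+u_c|\ge|x_v|/4$. In any instance, a leaf whose whole path has the prescribed coefficients has magnitude at least $4^{-m}$ at time $m$.

Let $n_\pm(v)$ be the largest number, over all selections, of leaves below $v$ whose path from $v$ has the prescribed coefficients when $a^*=\pm1/4$. At a leaf both numbers equal one. With empty maxima read as zero,

$$n_\pm(v)=\sum_{c:\,\zeta_c=\mp1}n_\pm(c)+\max_{c:\,\zeta_c=\pm1}n_\pm(c).$$

Multiplying the two identities and keeping the two products of a sum with a maximum gives

$$n_+(v)\,n_-(v)\ge\sum_cn_+(c)\,n_-(c).$$

At the root, the product is at least $1024^m$. Some instance therefore has at least $32^m$ such leaves. In that instance, $\|X_m\|^2\ge32^m16^{-m}=2^m\ge(N/2)^{1/10}$.

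**Part (b).** Split each step in two.

At time $2t$, use the same links and put $S_{2t}=0$. The plant maps $x_v$ to each child with coefficient $\zeta'_c/32$, where the signs $\zeta'_c$ are the same in all instances.

At time $2t+1$, there are no links. Let $S_{2t+1}$ be diagonal, with entries $32$ at depth $t+1$ and zero elsewhere. The plant is diagonal too, with entry $32a^*$ at the selected nodes of depth $t+1$, entry $-32a^*$ at the other nodes of that depth, and zero elsewhere.

Then $\|\mathsf F_{2t}\|\le1$, $\|\mathsf F_{2t+1}\|\le16$ and $\|\mathsf F_{2t+1}\mathsf F_{2t}\|\le1/2$. Assumption 2 holds with $M=16$.

A node observes its instance-dependent coefficient only after the links to its parent and siblings are gone. Hence the inputs of the children of $v$ at both times again depend on the instance only through the path to $v$. Assuming the prescribed path, choose the signs $\zeta'_c$ of all children so that the first step multiplies the magnitude by at least $1/32$. Then prescribe coefficients $8\zeta_c$ so that the second step multiplies it by at least $8$. The count of part (a) applies unchanged at time $2m$. ∎

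## Appendix F. Auxiliary Lemmas

**Lemma 1.** *Consider the audit under Assumption 1, with $(1+\gamma)^5=1/\rho$ and $R=1+gm$, where $g,m$ are positive integers and $(1+\gamma)^g\ge\Delta/\gamma$. Let $V$ be the final shares.*

*(a) Every accepting node satisfies $\|y_i\|^2\le\rho\sum_{j\in\mathcal N_i}V_{ij}\|x_j\|^2$.*

*(b) If $Y=\mathsf F(X)+D$, where $\mathsf F$ is a local contraction with factor $\rho$, then*
$$\sum_{i\text{ rejects}}\|y_i\|^2\le(1+\gamma)^{-m}\|Y\|^2+(1+1/\gamma)^2\|D\|^2.$$

*Proof.* In one round, the allowance of a node is multiplied by a factor in $[1,1+\gamma]$ if it raises its level, and by a factor in $[1/(1+\gamma),1]$ if it does not. Induction over the rounds gives two invariants:

- After a node has once declined to raise, $\mathrm{al}_i\ge\|y_i\|^2/(1+\gamma)$.
- After a node has once raised, $\mathrm{al}_i\le(1+\gamma)\|y_i\|^2$.

The first invariant proves (a).

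For (b), let $L_h$ be the set of nodes with final level at least $h\ge1$. Put $b_h=\sum_{i\in L_h}\|y_i\|^2$, and let $E_h$ be the energy of $X$ on $\bigcup_{i\in L_h}\mathcal N_i$.

Consider a node $j$ whose receptive field meets $L_{h+g}$. The ratio of its shares outside $L_h$ to its shares inside $L_h$ is at most $\Delta(1+\gamma)^{-g}\le\gamma$. It thus gives a total share of at least $1/(1+\gamma)$ to $L_h$. By the second invariant,

$$(1+\gamma)b_h\ge\sum_{i\in L_h}\mathrm{al}_i\ge(1+\gamma)^3\rho^2E_{h+g}.$$

Setting $X$ to zero outside the receptive fields of $L_{h+g}$ does not change $\mathsf F(X)$ on $L_{h+g}$. The energy of $\mathsf F(X)$ on this set is therefore at most $\rho^2E_{h+g}$. It follows that

$$b_{h+g}\le(1+\gamma)\rho^2E_{h+g}+(1+1/\gamma)\|D\|^2\le\frac{b_h}{1+\gamma}+(1+1/\gamma)\|D\|^2.$$

Iterating $m$ times from $b_1\le\|Y\|^2$ bounds $b_R$ as claimed. ∎

**Lemma 2.** *Let Assumption 4 hold, and put $r_{i,-1}=x_{i,0}$. For any finitely supported weights $\omega_u\ge0$ on events with $t_u\ge0$,*
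$$\sum_u\omega_u\lambda^{-t_u}s_u^2\le\Gamma^2\sum_v\lambda^{-t_v}\|r_v\|^2\max_{u\succ v}\lambda^{t_u-t_v}\omega_u.$$

*Proof.* The actual trajectory is the trajectory of the reference driven by the residuals. Fix a finite set $I$, and replace the residuals outside $\mathrm{past}(I)$ by zero, keeping the maps $\mathsf G_t$ fixed. By locality and induction on time, $x_{j,t+1}$ is unchanged for every $(j,t)\in\mathrm{past}(I)$. Hence $s_u$ is unchanged for $u\in I$, and Assumption 4 gives

$$\sum_{u\in I}\lambda^{-2t_u}s_u^2\le\Gamma^2\sum_{v\in\mathrm{past}(I)}\lambda^{-2t_v}\|r_v\|^2.$$

Apply this to $I=\{u:\lambda^{t_u}\omega_u>y\}$ and integrate over $y>0$. ∎
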